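\documentclass[onecolumn,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\RH}{\mathcal{RH}_\infty}

\begin{document}
\title{Short Proofs of the Mean-Square Stability and Stabilizability Criteria for a SISO Networked System with I.I.D.\ Channel Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns a single-input single-output (SISO) linear feedback loop whose control signal passes through a channel with bounded, independent and identically distributed (i.i.d.) delays and a fixed linear receiver. Su, Li and Lu characterized the mean-square input-output stability of this loop by an $\mathcal H_2$ norm. For minimum phase plants, they derived from it a closed-form stabilizability condition. We give short proofs of both results, starting from the model. Grouping the channel errors by sending time makes them orthogonal, and the stability criterion follows from a scalar recursion. For stabilizability, the impulse response of least energy is shown to satisfy a linear difference equation, and a single Gramian identity then gives its energy. No parametrization of all stabilizing controllers and no stable--antistable decomposition is used. As long as the mean channel cancels no unstable pole of the plant, the same argument covers plant poles and zeros on the unit circle and mean channels that are not minimum phase.
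\end{abstract}

\section{Introduction}\label{sec:intro}

When a feedback loop is closed over a network, control packets may arrive late, out of order, or not at all. Two basic questions are whether a given controller keeps the variances in the loop bounded, and whether any such controller exists.

For a memoryless channel the answers are classical. Mean-square small gain theorems \cite{WB,LS} express stability through an $\mathcal H_2$ norm, and minimizing that norm gives limits in terms of the unstable poles of the plant \cite{Elia,Qi}. Bamieh and Filo \cite{BF} gave an elementary treatment of the small gain theorem based on the convolution equation satisfied by the variances. Closely related $\mathcal H_2$ minimizations arise for additive noise channels with a signal-to-noise ratio constraint, with white \cite{BMF} or colored \cite{RBM,GVC} noise.

Random delays give the channel memory, so that its error is no longer white. Su, Li and Lu \cite{SLL} settled both questions for i.i.d.\ delays and a fixed linear receiver, the second for minimum phase plants. Their stability criterion is prepared by five lemmas, which lead to the power spectral density of the channel error. Their stabilizability theorem rests on this criterion. Its proof uses the Youla parametrization, an inner-outer factorization, a truncated impulse response to absorb the relative degree, a decomposition along $\mathcal H_2\oplus\mathcal H_2^\perp$, and a term-by-term computation of the antistable part. The later multivariable extension \cite{LLS24} keeps the spectral density identity and this sequence of factorizations. The work \cite{LLS21} states the stability criterion for a wider class of noises and treats design through Riccati equations.

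In this note both theorems of \cite{SLL} are proved without those steps. Each proof rests on one observation.
\begin{enumerate}
\item The errors caused by different packets are orthogonal, although the errors at different arrival times are not. The correlations of the channel error therefore never have to be computed.
\item The nominal closed loop can be changed by any polynomial multiple of one explicit polynomial. The optimal impulse response therefore satisfies a linear difference equation, and square summability removes all modes except those belonging to the plant poles outside the unit circle.
\end{enumerate}

The tools are not new. Once orthogonality is established, the first proof is the variance argument of \cite[Section III-A]{BF}, with a random impulse response in place of a random gain. We claim no priority for the resulting recursion, and have not compared it with the appendices of \cite{LLS21,LLS24}. The second proof uses the projection method for minimum energy problems \cite{Lue} and the familiar encoding of interpolation conditions by a matrix pair and its Gramian \cite{BGR}. Its removal of modes is the polynomial case of Beurling's theorem on outer functions \cite{Beu}, and takes one line. The contribution is the short route that these ideas give to the formula of \cite{SLL}.

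Section \ref{sec:problem} sets up the model. Sections \ref{sec:stability} and \ref{sec:stabilizability} prove the two theorems. Section \ref{sec:example} works out an example, and Section \ref{sec:conclusion} concludes.

We write $A^*$ for the conjugate transpose of $A$, $A^{-*}$ for the inverse of $A^*$, $\E$ for expectation and $\delta$ for the Kronecker delta. A sequence $f(0),f(1),\dots$ is identified with the formal series $\sum_j f(j)z^{-j}$. The set $\RH$ consists of the proper real rational functions with no pole in $|z|\ge1$. The norm $\|\cdot\|_2$ is the $\ell^2$ norm of the impulse response. By Parseval's identity, it equals the root mean square of the modulus over the unit circle.

\section{Problem Formulation}\label{sec:problem}

The model is that of \cite{SLL}. A strictly proper plant $P$ and a proper controller $K$, both scalar and real rational, are connected by
\begin{equation}\label{eq:loop}
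u=KP\,(v+u_d),\qquad
u_d(k)=\sum_{i=0}^{\bar\tau}\alpha_i\,\delta(\tau_{k-i}-i)\,u(k-i).
\end{equation}
The loop is at rest before time $0$, and $v$ is an external input. The packet $u(m)$ arrives at time $m+\tau_m$ and is multiplied by the real weight $\alpha_{\tau_m}$. The weights are fixed, and a zero weight models a lost packet.

\begin{assum}\label{as:iid}
The delays $\tau_0,\tau_1,\dots$ are i.i.d.\ with values in $\{0,\dots,\bar\tau\}$, and $\Pr\{\tau_m=i\}=p_i$.
\end{assum}

\begin{assum}\label{as:indep}
The process $v$ is independent of the delay process.
\end{assum}

The \emph{mean channel}, and the deviation from it experienced by packet $m$, are
\[
H(z)=\sum_{i=0}^{\bar\tau}\alpha_ip_iz^{-i},\qquad
\Omega_m(z)=\alpha_{\tau_m}z^{-\tau_m}-H(z).
\]
The $\Omega_m$ are i.i.d.\ with mean zero, and the second equation in \eqref{eq:loop} reads
\begin{equation}\label{eq:channel}
u_d=Hu+\sum_{m\ge0}u(m)z^{-m}\Omega_m .
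\end{equation}

\begin{assum}\label{as:cancel}
The plant is stabilizable and detectable. The mean channel $H$ is not identically zero, and it vanishes at no pole of $P$ in $|z|\ge1$.
\end{assum}

The energy spectral density of the channel is the transform of the expected autocorrelation of the coefficients of $\Omega_0$, that is, $\E\{\Omega_0(z)\Omega_0(z^{-1})\}$. Let $\Phi$ be its minimum phase spectral factor. Thus $\Phi$ is a real polynomial in $z^{-1}$ with
\begin{equation}\label{eq:Phi}
|\Phi(z)|^2=\E|\Omega_0(z)|^2\qquad(|z|=1),
\end{equation}
and either $\Phi=0$ or $\Phi$ has no zero in $1<|z|\le\infty$. The \emph{frequency response of variation}, the \emph{nominal system} and its complementary sensitivity are
\[
W=\frac{\Phi}{H},\qquad G=\frac{KP}{1-HKP},\qquad T=HG .
\]
In particular, $WT=\Phi G$.

Let $\mathcal K$ be the set of controllers that internally stabilize the nominal loop formed by $H$, $P$ and $K$. With $S=(1-HKP)^{-1}=1+HG$, the transfer functions of that loop are $G$, $S$, $KS$, $PS$, $HS$, $HKS$ and $HPS$. Since $H$ is stable,
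\begin{equation}\label{eq:K}
K\in\mathcal K\quad\Longleftrightarrow\quad G,\ KS,\ PS\in\RH .
\end{equation}
It is standard that $\mathcal K$ is nonempty under Assumption \ref{as:cancel}; a verification is included in Section \ref{sec:stabilizability}.

\begin{defn}\label{def:stable}
The loop \eqref{eq:loop} is \emph{mean-square input-output stable} if $K\in\mathcal K$ and $\sup_k\operatorname{Var}u(k)<\infty$ for every i.i.d.\ input $v$ of finite variance that satisfies Assumption \ref{as:indep}. It is \emph{mean-square input-output stabilizable} if some $K\in\mathcal K$ makes it so.
\end{defn}

\section{Mean-Square Stability for a Given Controller}\label{sec:stability}

We begin with Theorem 1 of \cite{SLL}.

\begin{thm}\label{thm:stability}
Let Assumptions \ref{as:iid}--\ref{as:cancel} hold and let $K\in\mathcal K$. Then the loop \eqref{eq:loop} is mean-square input-output stable if and only if $\|WT\|_2^2<1$.
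\end{thm}

\begin{proof}
Put $w=Gv$, and let $\xi_m$ be the impulse response of $G\Omega_m$. By \eqref{eq:loop} and \eqref{eq:channel}, $u=w+\sum_m u(m)z^{-m}G\Omega_m$. Since $G$ is strictly proper, this says that
\begin{equation}\label{eq:packets}
u(k)=w(k)+\sum_{m=0}^{k-1}\xi_m(k-m)\,u(m).
\end{equation}
By induction, $u(m)$ is a square integrable function of $v,\tau_0,\dots,\tau_{m-1}$. The factor $\xi_m(k-m)$ is a bounded zero-mean function of $\tau_m$. It is therefore independent of $u(m)$, $w(k)$ and the earlier summands taken together, so the terms on the right of \eqref{eq:packets} are pairwise orthogonal. With $s(k)=\E\,u(k)^2$ and $\gamma_j=\E\,\xi_0(j)^2$, we obtain
\begin{equation}\label{eq:renewal}
s(k)=\E\,w(k)^2+\sum_{j=1}^{k}\gamma_j\,s(k-j).
\end{equation}
By Parseval's identity and \eqref{eq:Phi},
\[
\rho:=\sum_{j\ge1}\gamma_j=\E\|G\Omega_0\|_2^2=\|G\Phi\|_2^2=\|WT\|_2^2 .
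\]

Suppose that $\rho<1$. The impulse response of $G$ is absolutely summable, so $\beta=\sup_k\E\,w(k)^2$ is finite. Induction in \eqref{eq:renewal} gives $s(k)\le\beta/(1-\rho)$ for all $k$.

Conversely, suppose that the loop is stable, and take $v$ with mean zero and variance one. Then $\E\,u(k)=0$ by \eqref{eq:packets}, so $L=\liminf_k s(k)$ is finite. Also $\E\,w(k)^2\to\|G\|_2^2$. Fatou's lemma in \eqref{eq:renewal} gives $L\ge\|G\|_2^2+\rho L$. If $\rho\ge1$, this forces $G=0$ and hence $\rho=0$, a contradiction.
\end{proof}

\begin{remark}
The argument in \cite{SLL} balances time-averaged powers. Equation \eqref{eq:renewal} controls the variance at each instant, as Definition \ref{def:stable} requires, and does not presuppose that any signal has a power spectral density.
\end{remark}

\section{Channel Variation vs.\ Unstable Poles: Mean-Square Stabilizability}\label{sec:stabilizability}

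Let $\lambda_1,\dots,\lambda_n$ be the poles of $P$ in $|z|>1$, repeated according to multiplicity. The criterion of \cite{SLL} is stated in terms of a balanced realization
\[
M_{in}(z)=\prod_{i=1}^n\frac{z-\lambda_i}{1-\lambda_i^*z}=D+C(zI-A)^{-1}B .
\]
Balanced means that $A$ is $n\times n$ and $\left[\begin{smallmatrix}A&B\\ C&D\end{smallmatrix}\right]$ is unitary; such a realization exists by \cite[Corollary 21.16]{ZDG}. Note that $D=M_{in}(\infty)\ne0$.

The eigenvalues of $A$ are the $n$ poles of $M_{in}$, and the list of the $\lambda_i$ is invariant under conjugation. So $A$ and $A^*$ both have the real characteristic polynomial
\[
\chi(q)=\prod_{i=1}^n(q-\lambda_i^{-1}).
\]
Unitarity gives $AC^*+BD^*=0$ and $BB^*=I-AA^*$. Since $A^j\to0$, the latter identity telescopes to
\begin{equation}\label{eq:gram}
\sum_{j\ge0}A^jBB^*(A^*)^j=I .
\end{equation}

We can now prove the main result, Theorem 2 of \cite{SLL}.

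\begin{thm}\label{thm:main}
Let Assumptions \ref{as:iid}--\ref{as:cancel} hold. Suppose that $P$ has relative degree $\nu\ge1$ and no finite zero in $|z|>1$. Then $\inf_{K\in\mathcal K}\|WT\|_2^2$ equals
\begin{equation}\label{eq:J}
J:=D^{-1}C\,(A^{-*})^{\nu-1}\,W(A^{-*})\,W(A^{-1})\,A^{-(\nu-1)}\,C^*D^{-*},
\end{equation}
where $J=0$ if $n=0$. Consequently, the loop \eqref{eq:loop} is mean-square input-output stabilizable if and only if $J<1$.
\end{thm}

\begin{proof}
By Theorem \ref{thm:stability}, only the value of the infimum has to be proved. Since $W$ is real and $C^*D^{-*}=-A^{-1}B$, we have
\[
J=x^*x,\qquad x:=-A^{-\nu}W(A^{-1})B .
\]
Put $q=z^{-1}$ and write $P=q^\nu b(q)/a(q)$, where $a$ and $b$ are coprime real polynomials with $a(0)b(0)\neq0$.

\smallskip\noindent\emph{The feasible set.}
A function $G$ is the nominal system of some $K\in\mathcal K$ if and only if
\begin{equation}\label{eq:feasible}
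G,\quad G/P,\quad (1+HG)P\ \in\RH .
\end{equation}
Indeed, this is \eqref{eq:K} rewritten. Conversely, any such $G$ is strictly proper and comes from the proper controller $K=(G/P)/(1+HG)$. The functions satisfying \eqref{eq:feasible} form a nonempty\footnote{By Assumption \ref{as:cancel}, the greatest common divisor of the polynomials $a$ and $q^\nu bH$ has no zero in $|q|\le1$. Euclid's algorithm therefore gives $X,Y\in\RH$ with $aX+q^\nu bHY=1$. For $G=-q^\nu bY$ we have $G/P=-aY$ and $(1+HG)P=q^\nu bX$.} real affine space. If $\Phi=0$, both the infimum and $J$ vanish, so assume $\Phi\ne0$.

Each feasible $G$ has relative degree at least $\nu$, so we may write
\[
z^\nu\Phi G=\sum_{j\ge0}f(j)q^j,\qquad \|f\|_2=\|WT\|_2 .
\]
Let $\mathcal F$ be the closure in real $\ell^2$ of the set of these sequences. It is a closed affine space, and the required infimum is the squared norm of its element $f_\circ$ of least norm.

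\smallskip\noindent\emph{A linear constraint.}
Since $(1+HG)P$ is stable, $1+HG$ is $\chi(q)$ times an element of $\RH$. Substituting $q=A$ and using the Cayley--Hamilton theorem gives $G(A^{-1})=-H(A^{-1})^{-1}$. Hence
\begin{equation}\label{eq:constraint}
\sum_{j\ge0}f(j)A^jB=x ,
\end{equation}
because the left side is $A^{-\nu}\Phi(A^{-1})G(A^{-1})B$. The left side is continuous on $\ell^2$, so \eqref{eq:constraint} holds throughout $\mathcal F$.

\smallskip\noindent\emph{A difference equation for the minimizer.}
For real $t$ and an integer $k\ge0$, adding $tq^{\nu+k}ab$ to $G$ preserves \eqref{eq:feasible}, since each of the three functions changes by a polynomial in $q$. This adds $tq^kc$ to $f$, where $c=\Phi ab=\sum_ic_iq^i$. So $\mathcal F$ is invariant under these translations, and minimality gives $\sum_ic_if_\circ(k+i)=0$ for all $k\ge0$. In terms of the shift $(\sigma f)(j)=f(j+1)$, this is
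\[
c(\sigma)f_\circ=0 .
\]
Neither $\Phi$ nor $b$ vanishes in $|q|<1$. Thus $c$ is a nonzero constant times $\chi$ times factors $q-\mu$ with $|\mu|\ge1$. For such $\mu$, the operator $\sigma-\mu$ is injective on complex $\ell^2$, because $(\mu^j)_{j\ge0}$ is not square summable. Cancelling these factors leaves
\begin{equation}\label{eq:rec}
\chi(\sigma)f_\circ=0 .
\end{equation}

\smallskip\noindent\emph{The minimum.}
The complex solutions of the recurrence \eqref{eq:rec} form a space of dimension $n$. The map $\zeta\mapsto\big(B^*(A^*)^j\zeta\big)_{j\ge0}$ sends $\mathbb C^n$ into this space, since $\chi(A^*)=0$. It is an isometry by \eqref{eq:gram}, and hence onto. So $f_\circ(j)=B^*(A^*)^j\zeta$ for some $\zeta$. Substituting in \eqref{eq:constraint} and using \eqref{eq:gram} gives $\zeta=x$. Therefore $\|f_\circ\|_2^2=x^*x=J$.
\end{proof}

\begin{remark}
In \cite{SLL} the mean channel is taken to be minimum phase, and a residual term is cancelled exactly by the Youla parameter. That step divides by $W$ and by the outer parts of the coprime factors of $HP$. The proof above requires no stable inverse. It therefore allows $H$ to have any zeros compatible with Assumption \ref{as:cancel}. It also allows zeros of $\Phi$, and zeros and poles of $P$, on the unit circle.
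\end{remark}

The proof also identifies an optimal controller when nothing lies on the unit circle.

\begin{cor}\label{cor:controller}
In the setting of Theorem \ref{thm:main}, suppose that $\Phi$ has no zero, and $P$ has no zero or pole, on the unit circle. Then the infimum is attained by
\[
K_\circ=\frac{F_\circ}{P\,(z^\nu\Phi+HF_\circ)},\qquad
F_\circ(z)=-B^*(I-z^{-1}A^*)^{-1}A^{-\nu}W(A^{-1})B .
\]
\end{cor}

\begin{proof}
The function $F_\circ$ is the transform of the real sequence $f_\circ$. By the hypotheses, $G_\circ=z^{-\nu}F_\circ/\Phi$ and $G_\circ/P$ lie in $\RH$. Convergence in $\ell^2$ implies locally uniform convergence of the transforms in $|z|>1$. So $1+HG_\circ$ inherits from the feasible functions its zeros at the $\lambda_i$, with their multiplicities. Thus $G_\circ$ satisfies \eqref{eq:feasible}, and its controller is $K_\circ$.
\end{proof}

The two special cases discussed in \cite{SLL} follow directly from \eqref{eq:J}.

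\begin{cor}\label{cor:special}
In the setting of Theorem \ref{thm:main}:
\begin{enumerate}
\item if $\nu=1$ and $W$ is constant, then $J=W^2\big(\prod_i|\lambda_i|^2-1\big)$;
\item if $n=1$, then $J=(\lambda_1^2-1)\,\lambda_1^{2\nu-2}\,W(\lambda_1)^2$.
\end{enumerate}
\end{cor}

\begin{proof}
In both cases $W(A^{-1})A^{-(\nu-1)}$ is a scalar multiple of the identity. By unitarity, $D^{-1}CC^*D^{-*}=|D|^{-2}-1=\prod_i|\lambda_i|^2-1$.
\end{proof}

\section{A Numerical Example}\label{sec:example}

Let the delay be $0$ or $1$, with $p_0=1/3$, $p_1=2/3$ and $\alpha_0=\alpha_1=1$. Then $\Omega_0=(\delta(\tau_0)-\tfrac13)(1-z^{-1})$, and
\[
H=\frac{z+2}{3z},\qquad \Phi=\frac{\sqrt2\,(z-1)}{3z},\qquad W=\frac{\sqrt2\,(z-1)}{z+2}.
\]
Neither $W$ nor $W^{-1}$ is stable, but Theorem \ref{thm:main} applies. For $P=z^{1-\nu}/(z-2)$, Corollary \ref{cor:special} gives $J=\frac38\cdot4^{\nu-1}$. The loop is therefore stabilizable exactly when $\nu=1$.

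For $\nu=1$, the controller $K=-9z/(5z+3)$ belongs to $\mathcal K$ and gives $G=-9/(5z-4)$ and $\|WT\|_2^2=4/5$. It is stabilizing by Theorem \ref{thm:stability}. The infimum $3/8$ is not attained: every feasible $z\Phi G$ vanishes at $z=1$, whereas the transform of $f_\circ$ is a nonzero multiple of $z/(2z-1)$. This is why the proof minimizes over the closure $\mathcal F$.

\section{Conclusion}\label{sec:conclusion}

For a SISO loop with bounded i.i.d.\ delays and a fixed linear receiver, both criteria of Su, Li and Lu follow from orthogonality. Orthogonality of the packet errors gives the variance recursion \eqref{eq:renewal}, and with it the stability criterion. For a plant with no finite zeros outside the unit circle, orthogonality of the minimizer to the shifts of one polynomial gives the difference equation \eqref{eq:rec}, and with it the stabilizability criterion. The multivariable problem of \cite{LLS24} is not treated here.

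\begin{thebibliography}{99}

\bibitem{SLL} W. Su, J. Li and J. Lu, Mean-square input-output stability and stabilizability of a networked control system with random channel induced delays, arXiv preprint, August 2021.

\bibitem{LLS21} J. Li, J. Lu and W. Su, Optimal output feedback control of a class of linear systems with quasi-colored control-dependent multiplicative noise, arXiv:2109.01358, 2021.

\bibitem{LLS24} J. Li, J. Lu and W. Su, Mean-square stability and stabilizability for LTI and stochastic systems connected in feedback, arXiv:2402.04074, 2024.

\bibitem{BF} B. Bamieh and M. Filo, An input-output approach to structured stochastic uncertainty, arXiv:1806.07473, 2018.

\bibitem{WB} J. C. Willems and G. L. Blankenship, Frequency domain stability criteria for stochastic systems, \emph{IEEE Trans. Automat. Control} 16, 1971.

\bibitem{LS} J. Lu and R. E. Skelton, Mean-square small gain theorem for stochastic control: discrete-time case, \emph{IEEE Trans. Automat. Control} 47, 2002.

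\bibitem{Elia} N. Elia, Remote stabilization over fading channels, \emph{Systems Control Lett.} 54, 2005.

\bibitem{Qi} T. Qi, J. Chen, W. Su and M. Fu, Control under stochastic multiplicative uncertainties: Part I, fundamental conditions of stabilizability, \emph{IEEE Trans. Automat. Control} 62, 2017.

\bibitem{BMF} J. H. Braslavsky, R. H. Middleton and J. S. Freudenberg, Feedback stabilization over signal-to-noise ratio constrained channels, \emph{IEEE Trans. Automat. Control} 52, 2007.

\bibitem{RBM} A. J. Rojas, J. H. Braslavsky and R. H. Middleton, Fundamental limitations in control over a communication channel, \emph{Automatica} 44, 2008.

\bibitem{GVC} R. A. Gonz\'alez, F. J. Vargas and J. Chen, Mean square stabilization over SNR-constrained channels with colored and spatially correlated additive noises, \emph{IEEE Trans. Automat. Control} 64, 2019.

\bibitem{Lue} D. G. Luenberger, \emph{Optimization by Vector Space Methods}, Wiley, 1969.

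\bibitem{BGR} J. A. Ball, I. Gohberg and L. Rodman, \emph{Interpolation of Rational Matrix Functions}, Birkh\"auser, 1990.

\bibitem{Beu} A. Beurling, On two problems concerning linear transformations in Hilbert space, \emph{Acta Math.} 81, 1949.

\bibitem{ZDG} K. Zhou, J. C. Doyle and K. Glover, \emph{Robust and Optimal Control}, Prentice Hall, 1996.

\end{thebibliography}
\end{document}
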